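# On the Price of Rationality in Propositional Typicality Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Propositional Typicality Logic (PTL) adds to propositional logic an operator that selects the most typical situations satisfying a sentence. Booth, Casini, Meyer and Varzinczak proposed ten postulates for PTL entailment and proved that six of them are jointly unsatisfiable. The main conflict is between the rationality of the induced conditional and Strict Entailment, which forbids new classical conclusions. We strengthen their theorem in three ways. First, two of the six postulates can be dropped, and we determine all satisfiable subsets of the ten. Second, given Inclusion, Idempotence and enough atoms, Strict Entailment conflicts with every schematic rule that fails for some preferential conditional. Third, we measure the conflict. Fix a set of rules valid for rational conditionals, and consider knowledge bases over $n$ atoms that leave all $2^n$ valuations possible. In the worst case, the best operator satisfying Inclusion and the rules keeps $2^n$, $\Theta(2^{n/2})$, $\Theta(n)$ or $\Theta(n/\log n)$ valuations possible. We give a semantic criterion for each rate, and the exact number for rational monotonicity.

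## 1 Introduction

Propositional Typicality Logic (PTL) [3] has sentences of the form $\bullet\alpha$, which hold in the most typical situations satisfying $\alpha$. It is interpreted in the ranked structures of the KLM approach [7, 8], and it expresses the defeasible conditional $\alpha\mid\!\sim\beta$ as $\bullet\alpha\to\beta$. Truth in all ranked models yields a monotonic notion of entailment, so defeasible reasoning calls for a bolder one.

Booth et al. [2] listed ten postulates, **P1**–**P10**, for such a notion. Their main theorem says that no operator satisfies Inclusion, Cumulativity, Ampliativeness, Conditional Rationality, Strict Entailment and Typical Entailment. It leaves three ways of trying to reconcile rationality with caution about classical conclusions. One could give up another postulate, such as Typical Entailment. One could replace rational monotonicity by a weaker rule, such as disjunctive or negation rationality. Or one could accept a small violation of Strict Entailment.

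In this paper we examine all three. We first show that Typical Entailment and Ampliativeness are not needed for the impossibility, and that the ten postulates have exactly four minimal unsatisfiable subsets.

We then introduce the *retention* of an operator. This is the least number of valuations that it leaves possible on a knowledge base that itself excludes none. We determine the optimal retention under Inclusion and rational monotonicity for every number $n\ge2$ of atoms. It is asymptotic to $n/\log_2 n$. With 16 atoms, for instance, every such operator sometimes keeps at most 7 of the 65,536 valuations.

Our main result covers every set of schematic rules valid for rational conditionals. Under Inclusion, the optimal retention has one of just four growth rates. It is $2^n$ for rules that already hold for preferential conditionals, and $O(2^{n/2})$ for all others. Disjunctive and negation rationality have the same rate as rational monotonicity.

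Section 2 fixes the notation and recalls the postulates. Section 3 sharpens the impossibility theorem. Section 4 treats retention under rational monotonicity, and Section 5 under other rules. Section 6 interprets the results, Section 7 discusses related work, and Section 8 concludes.

## 2 Logical preliminaries

Let $\mathcal L$ be the propositional language over $n\ge2$ atoms, and $\mathcal U$ its set of $2^n$ valuations. We write $\bar v$ for a sentence true at the valuation $v$ only, and $\bar V$ for a sentence true exactly on $V\subseteq\mathcal U$. Logarithms have base 2.

### 2.1 Conditionals and rules

A *conditional* is a binary relation $\mid\!\sim$ on the propositional sentences of a finite vocabulary. It is *preferential* if it satisfies the six KLM properties (Ref), (LLE), (And), (Or), (RW) and (CM) [7]. It is *rational* if it also satisfies (RM) below.

**Definition 2.1 (Rule).** A *rule* is an expression
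$$\alpha_1\mid\!\sim\beta_1,\ \dots,\ \alpha_s\mid\!\sim\beta_s\ \Rightarrow\ \gamma_1\mid\!\sim\delta_1\ \text{ or }\dots\text{ or }\ \gamma_t\mid\!\sim\delta_t,$$
where $s\ge0$, $t\ge1$, and the formulas are Boolean combinations of variables $x_1,\dots,x_d$. A conditional *obeys* the rule if every substitution of sentences for variables that makes all premises hold makes some conclusion hold. Otherwise it *violates* the rule.

Our running examples are rational monotonicity, disjunctive rationality, negation rationality, and two special cases in which the antecedent is $\top$. Here $\alpha,\beta,\gamma$ are the variables.

| Rule | Premise | Conclusions |
|---|---|---|
| (RM) | $\alpha\mid\!\sim\gamma$ | $\alpha\mid\!\sim\neg\beta$ or $\alpha\wedge\beta\mid\!\sim\gamma$ |
| (DR) | $\alpha\vee\beta\mid\!\sim\gamma$ | $\alpha\mid\!\sim\gamma$ or $\beta\mid\!\sim\gamma$ |
| (NR) | $\alpha\mid\!\sim\gamma$ | $\alpha\wedge\beta\mid\!\sim\gamma$ or $\alpha\wedge\neg\beta\mid\!\sim\gamma$ |
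| (RM$_\top$) | $\top\mid\!\sim\gamma$ | $\top\mid\!\sim\neg\beta$ or $\beta\mid\!\sim\gamma$ |
| (NR$_\top$) | $\top\mid\!\sim\gamma$ | $\beta\mid\!\sim\gamma$ or $\neg\beta\mid\!\sim\gamma$ |

Rational conditionals obey the first three [8, Section 3], and hence the last two by (LLE).

We need one further result. It applies here because a preferential conditional over a finite vocabulary is finitely generated.

**Observation 1 (Lehmann and Magidor [8, Section 2.7; Lemma 8 in the arXiv version]).** *Let $\mid\!\sim$ be preferential and suppose that $\gamma\mid\!\sim\delta$ fails. There is a finite sequence of valuations such that:*

1. *whenever $\alpha\mid\!\sim\beta$, the first entry satisfying $\alpha$, if there is one, satisfies $\beta$;*
2. *the last entry satisfies $\gamma\wedge\neg\delta$, and no other entry satisfies $\gamma$.*

### 2.2 Propositional Typicality Logic

A *ranked interpretation* is a possibly empty sequence $R=(L_0,\dots,L_{k-1})$ of disjoint non-empty subsets of $\mathcal U$, called *layers*. Their union $\mathcal U^R$ is the set of valuations *possible* in $R$. A valuation $u$ is *below* $v$ if it lies in an earlier layer. For $v\in\mathcal U^R$, the set of valuations below $v$ is ${\downarrow_R}v$. We write $(R,L)$ for $R$ with a new top layer $L$.

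PTL sentences are built from atoms with the Boolean connectives and $\bullet$. A valuation $v\in\mathcal U^R$ satisfies $\bullet\alpha$ if $v$ satisfies $\alpha$ and nothing below $v$ does. The interpretation $R$ is a *model* of a sentence if every member of $\mathcal U^R$ satisfies it. A *knowledge base* is any set of PTL sentences.

For a set $\mathfrak M$ of ranked interpretations, $Th(\mathfrak M)$ consists of the sentences of which all its members are models. For a knowledge base $X$, with set of models $Mod(X)$, put
$$Cn_0(X)=Th(Mod(X)),\qquad Poss(X)=\bigcup_{R\in Mod(X)}\mathcal U^R .$$

A *conditional sentence* has the form $\bullet\alpha\to\beta$ with $\alpha,\beta\in\mathcal L$. We write $Cond(X)$ for the set of conditional sentences in $X$, and call $X$ *conditional* if $X=Cond(X)$. The conditional *induced* by $X$ relates $\alpha$ to $\beta$ when $\bullet\alpha\to\beta\in Cond(X)$. The conditional induced by $Th(\mathfrak M)$ is preferential, and it is rational if $\mathfrak M$ is a singleton [7, 8].

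**Lemma 2.1.** *If $R$ is a model of $Th(\mathfrak M)$ and $v\in\mathcal U^R$, then there is $R'\in\mathfrak M$ with $v\in\mathcal U^{R'}$ and ${\downarrow_R}v={\downarrow_{R'}}v$. In particular, $Poss(Th(\mathfrak M))=\bigcup_{R'\in\mathfrak M}\mathcal U^{R'}$.*

**Proof.** For $u\ne v$, a possible valuation $v$ satisfies $\neg\bullet(\bar u\vee\bar v)$ exactly when $u$ is below it. So for each $B\subseteq\mathcal U\setminus\{v\}$ there is a sentence $\varphi_B$ that holds at $v$ exactly when $B$ is the set below $v$. Let $B$ range over the sets ${\downarrow_{R'}}v$ with $R'\in\mathfrak M$ and $v\in\mathcal U^{R'}$. Then $\bar v\to\bigvee_B\varphi_B$ belongs to $Th(\mathfrak M)$, and so holds in $R$. □

For a model $R$ of a given knowledge base $KB$, let $Next(R)$ be the set of $v\notin\mathcal U^R$ such that $(R,\{v\})$ is a model of $KB$.

**Lemma 2.2.** *Initial segments of models of $KB$ are models of $KB$. If $R$ is a model and $\emptyset\ne L\subseteq\mathcal U\setminus\mathcal U^R$, then $(R,L)$ is a model if and only if $L\subseteq Next(R)$.*

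**Proof.** By induction on $\alpha$, the truth of $\alpha$ at $v$ depends only on $v$ and on the sequence of layers below $v$. Both claims follow. □

### 2.3 The postulates

An *operator* is any map $Cn$ from knowledge bases to knowledge bases. It *obeys* a rule if the conditional induced by $Cn(KB)$ does so for every $KB$. These are the postulates of [2], with $KB$ and $KB'$ universally quantified.

- **P1** (Inclusion). $KB\subseteq Cn(KB)$.
- **P2** (Cumulativity). If $KB\subseteq KB'\subseteq Cn(KB)$, then $Cn(KB')=Cn(KB)$.
- **P3** (Ampliativeness). $Cn_0(KB)\subseteq Cn(KB)$.
- **P4** (Defeasibility). $Cn$ is not monotonic.
- **P5** (Conditional Rationality). $Cn(KB)$ induces a rational conditional.
- **P6** (Single Model). $Cn(KB)=Th(\{R\})$ for some $R$.
- **P7** (Respects Rational Closure). If $KB$ is conditional, $Cn(KB)$ induces its rational closure.
- **P8** (Strict Entailment). $Cn(KB)\cap\mathcal L=Cn_0(KB)\cap\mathcal L$.
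- **P9** (Conditional Strict Entailment). The equation in **P8** holds for conditional $KB$.
- **P10** (Typical Entailment). $Cn(KB)$ and $Cn_0(KB)$ contain the same sentences $\bullet\top\to\alpha$ with $\alpha\in\mathcal L$.

**P3** implies **P1**, **P6** implies **P5**, and **P7** implies **P4**. Together, **P1** and **P2** imply *Idempotence*: $Cn(Cn(KB))=Cn(KB)$.

The *LM-order* is the partial order in which $R$ precedes $R'$ if, at the first index where they differ, the layer of $R$ includes that of $R'$. Missing layers count as empty. By Lemma 2.2, every $KB$ has an LM-least model $R^*_{KB}$: start from the empty interpretation and append $Next(R)$ for as long as it is non-empty.

**Observation 2 (Booth et al. [2, Sections 5 and 6]).** *LM-entailment, $Cn_{\rm LM}(KB)=Th(\{R^*_{KB}\})$, satisfies all ten postulates except **P8**. PT-entailment, which returns the theory of the models of $KB$ that are minimal under pointwise comparison of ranks, satisfies **P1**–**P4** and **P7**–**P10**.*

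## 3 Sharpening the impossibility result

The theorem of Booth et al. [2, Section 4] states that **P1**, **P2**, **P3**, **P5**, **P8** and **P10** are jointly unsatisfiable. To shorten this list, we first read **P8** semantically.

**Lemma 3.1.** *If $Cn$ satisfies **P8** and either Idempotence or **P6**, then $Poss(Cn(KB))=Poss(KB)$ for every $KB$.*

**Proof.** Put $X=Cn(KB)$. Under Idempotence, **P8** applied to $X$ gives $Cn_0(X)\cap\mathcal L=X\cap\mathcal L$. Under **P6** the same holds, since $Cn_0(X)=X$. Applying **P8** to $KB$, we get $Cn_0(X)\cap\mathcal L=Cn_0(KB)\cap\mathcal L$. Finally, for any $Y$ we have $v\notin Poss(Y)$ if and only if $\neg\bar v\in Cn_0(Y)$. □

**Theorem 1.** *No operator that satisfies **P1**, **P8** and either Idempotence or **P6** obeys* (NR$_\top$).

**Proof.** Let $KB=\{\bullet\top\to p,\ \neg p\to(\bullet q\vee\bullet\neg q)\}$ and $X=Cn(KB)$. Write $[\alpha]$ for the set of valuations satisfying $\alpha$. Both
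$$([p\wedge\neg q],[\neg p\wedge q])\quad\text{and}\quad([p\wedge q],[\neg p\wedge\neg q])$$
are models of $KB$. Hence $Poss(X)=\mathcal U$ by Lemma 3.1.

Some model of $X$ therefore has a possible valuation satisfying $\neg p\wedge q$. As $KB\subseteq X$, this valuation satisfies $\bullet q$, so $\bullet q\to p\notin X$. Symmetrically, $\bullet\neg q\to p\notin X$. But $\bullet\top\to p\in X$, so (NR$_\top$) is violated. □

This accounts for every conflict among the ten postulates.

**Theorem 2.** *For every $n\ge2$, a subset of **P1**–**P10** is satisfied by some operator if and only if it includes none of*
$$\{\mathbf{P1},\mathbf{P2},\mathbf{P5},\mathbf{P8}\},\quad\{\mathbf{P2},\mathbf{P3},\mathbf{P5},\mathbf{P8}\},\quad\{\mathbf{P1},\mathbf{P6},\mathbf{P8}\},\quad\{\mathbf{P3},\mathbf{P6},\mathbf{P8}\}.$$

**Proof.** The four sets are unsatisfiable by Theorem 1 and the implications in Section 2.3. A subset including none of them omits **P8**, or both **P5** and **P6**, or both **P2** and **P6**, or both **P1** and **P3**. Observation 2 covers the first two cases.

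*All but **P2** and **P6**.* Put $Cn(KB)=Cn_0(KB)\cup Cond(Cn_{\rm LM}(KB))$. Then **P1**, **P3**, **P8** and **P9** are immediate. Since $Cn_0(KB)\subseteq Cn_{\rm LM}(KB)$, the induced conditional is that of LM-entailment. This gives **P5**, **P7**, **P10**, and hence **P4**.

*All but **P1** and **P3**.* Put $C(KB)=Cond(Cn_0(KB))$ and $Cn(KB)=Cn_{\rm LM}(C(KB))$. Then **P6** and **P5** hold. A conditional $KB$ has the same models as $C(KB)$, which gives **P7** and **P4**.

The sets $Cn_0(KB)$ and $Cn_0(C(KB))$ contain the same conditional sentences. They also contain the same $\alpha\in\mathcal L$, because $\alpha$ has the same models as $\bullet\neg\alpha\to\bot$. So **P9** and **P10** for LM-entailment yield **P8**, **P9** and **P10** for $Cn$.

For **P2**, let $KB\subseteq KB'\subseteq Cn(KB)$. The last set is closed under $Cn_0$, so $C(KB)\subseteq C(KB')\subseteq Cn_{\rm LM}(C(KB))$. Now apply **P2** for LM-entailment. □

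## 4 The price of rational monotonicity

We now ask by how much Strict Entailment has to fail.

**Definition 4.1 (Retention).** The *retention* of an operator is
$$ret(Cn)=\min\{\,|Poss(Cn(KB))| : Poss(KB)=\mathcal U\,\}.$$
For a set $\Gamma$ of rules, $r_n(\Gamma)$ is the largest retention of an operator over $n$ atoms that satisfies **P1** and obeys $\Gamma$.

By Lemma 3.1, an idempotent operator satisfying **P8** has retention $2^n$. Our upper bounds assume only **P1** and the rule in question. The lower bounds are attained by better behaved operators, supplied by the next lemma.

**Lemma 4.1.** *Let $\mathcal T$ be a family of sets of the form $Th(\mathfrak M)$ that contains every $Th(\{R\})$. There is an operator with values in $\mathcal T$ that satisfies **P1**–**P4**, **P7** and **P9**, and for which $Cn(KB)$ maximises $|Poss(T)|$ among the $T\in\mathcal T$ that include $KB$.*

**Proof.** The family $\mathcal T$ is finite, and $Th(\{R\})$ determines $R$ by Lemma 2.1. Order $\mathcal T$ linearly by decreasing $|Poss(T)|$. Break ties by putting the sets $Th(\{R\})$ first, in an order extending the LM-order. Let $Cn(KB)$ be the first member that includes $KB$. It exists, since the theory of the empty interpretation contains every sentence.

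**P1** and **P3** are clear. If $KB\subseteq KB'\subseteq Cn(KB)$, then $Cn(KB)$ is also the first member that includes $KB'$, which gives **P2**. If $KB$ is conditional, **P9** for LM-entailment says that all of $Poss(KB)$ is possible in $R^*_{KB}$. No superset of $KB$ has more possible valuations, so the tie-breaking gives $Cn(KB)=Cn_{\rm LM}(KB)$. This proves **P7**, **P9** and **P4**. □

Define
$$f(0)=0,\qquad f(k)=k+\sum_{j=1}^{k}\binom kj f(k-j),$$
and let $\kappa_n$ be the least $k$ with $f(k)\ge2^n$. The values $f(1),\dots,f(7)$ are $1,4,18,104,750,6492,65562$.

**Theorem 3.** *For every $n\ge2$, each operator that satisfies **P1** and obeys* (RM) *has retention at most $\kappa_n$. Some operator satisfying **P1**–**P7** and **P9** has retention exactly $\kappa_n$. Moreover, $\kappa_n=(1+o(1))\,n/\log n$.*

**Proof.** *Lower bound.* Apply Lemma 4.1 to the family of all $Th(\{R\})$. The resulting operator also satisfies **P6** and **P5**. On input $KB$ it keeps $k$ valuations, where $k$ is the largest value of $|\mathcal U^R|$ over the models of $KB$.

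For a model $R$, let $E(R)$ be the set of valuations outside $\mathcal U^R$ that are possible in some model with initial segment $R$. We show by induction on $e=k-|\mathcal U^R|$ that $|E(R)|\le f(e)$. Lemma 2.2 gives $|Next(R)|\le e$ and
$$E(R)=Next(R)\ \cup\bigcup_{\emptyset\ne L\subseteq Next(R)}E((R,L)).$$
Hence $|E(R)|\le e+\sum_{j=1}^e\binom ej f(e-j)=f(e)$. Taking $R$ empty gives $|Poss(KB)|\le f(k)$. So $k\ge\kappa_n$ whenever $Poss(KB)=\mathcal U$.

*Upper bound.* We define strict partial orders $Q_k$ recursively. The order $Q_0$ is empty. The order $Q_k$ has a set $D$ of $k$ minimal points and, for each non-empty $S\subseteq D$, a separate copy of $Q_{k-|S|}$ placed above all points of $S$. There are no other comparabilities. Thus $|Q_k|=f(k)$.

Call $V\subseteq Q_k$ *modular* if, for all $u,v,w\in V$ with $u<v$, we have $u<w$ or $w<v$. We claim that a downward closed modular $V$ has at most $k$ points. This is clear if $V\subseteq D$. Otherwise $V$ contains a point $v$ of the copy above some $S$, and so $S\subseteq V$. Modularity puts every point of $V\cap D$ below $v$, so $V\cap D=S$. The same argument applies to any copy that $V$ meets, so it meets just one. By induction, $|V|\le|S|+(k-|S|)=k$.

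Now take $k=\kappa_n$. Delete maximal points of $Q_k$ one at a time until $2^n$ remain, and identify these with $\mathcal U$. For each $v\in\mathcal U$ define a ranked interpretation $R_v$ recursively. If $v\in D$, then $R_v=(\{v\})$. If $v$ lies in the copy above $S$, then $R_v$ is the layer $S$ followed by the interpretation defined for $v$ within that copy. Every $u$ possible in $R_v$ has exactly $\{x:x<u\}$ below it.

Let $KB=Th(\{R_v:v\in\mathcal U\})$, so that $Poss(KB)=\mathcal U$. Let $X=Cn(KB)\supseteq KB$ and $V=Poss(X)$. By Lemma 2.1,
$${\downarrow_R}u=\{x:x<u\}\qquad\text{for all }R\in Mod(X)\text{ and }u\in\mathcal U^R .$$
Hence $V$ is downward closed.

Suppose that $u,v,w\in V$ and $u<v$, but neither $u<w$ nor $w<v$. Then the three points are distinct, and $v<w$ fails too. Put $\alpha=\bar u\vee\bar v\vee\bar w$, $\beta=\neg\bar u$ and $\gamma=\neg\bar v$.

- The sentence $\bullet\alpha\to\gamma$ is in $KB$, hence in $X$.
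- In a model of $X$ where $w$ is possible, $w$ falsifies $\bullet\alpha\to\neg\beta$.
- In a model of $X$ where $v$ is possible, $v$ falsifies $\bullet(\alpha\wedge\beta)\to\gamma$.

This contradicts (RM). So $V$ is modular and $|V|\le\kappa_n$.

*Growth.* Since $f(1)=1$ and $f(k)\ge kf(k-1)$, we have $f(k)\ge k!$ for $k\ge1$. Put $a_k=f(k)/k!$. Then $a_k\le2^k$ holds for $k\le1$, and for $k\ge2$ induction gives
$$a_k\le1+\sum_{j=1}^k\frac{a_{k-j}}{j!}\le1+2^k(\mathrm e^{1/2}-1)\le2^k .$$
So $\log f(k)=k\log k+O(k)$, which yields the estimate for $\kappa_n$. □

## 5 The price of weaker rules

The retention allowed by a rule depends on the kind of preferential conditional that can violate it.

**Definition 5.1 (Anchor).** Let $\mid\!\sim$ be preferential. A valuation $w$ is *normal* if $\top\mid\!\sim\neg\bar w$ fails. Let $N$ be the set of normal valuations. An *anchor* is a normal valuation $w$ such that $\alpha\mid\!\sim\bar N$ for every $\alpha$ true at $w$. The conditional is *anchored* if it has an anchor. It is *fully anchored* if, in addition, every normal valuation is an anchor.

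By (Ref), (And) and (RW), $\top\mid\!\sim\gamma$ holds exactly when $\gamma$ is true throughout $N$. For the conditional induced by $Th(\mathfrak M)$, the set $N$ is the union of the bottom layers of the members of $\mathfrak M$. If $\mathfrak M$ is non-empty, a valuation lying in the bottom layer of every member is an anchor.

In the following theorem, conditionals range over all finite vocabularies, and the implied constants depend only on $\Gamma$.

**Theorem 4.** *Let $\Gamma$ be a set of rules obeyed by all rational conditionals.*

1. *If all preferential conditionals obey $\Gamma$, then $r_n(\Gamma)=2^n$.*
2. *If all anchored conditionals obey $\Gamma$, but not all preferential ones, then $r_n(\Gamma)=\Theta(2^{n/2})$.*
3. *If all fully anchored conditionals obey $\Gamma$, but not all anchored ones, then $r_n(\Gamma)=\Theta(n)$.*
4. *If not all fully anchored conditionals obey $\Gamma$, then $r_n(\Gamma)=\Theta(n/\log n)$.*

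*The lower bounds are attained by operators that also satisfy **P2**–**P4**, **P7** and **P9** and induce preferential conditionals.*

**Example 5.1.** All four cases occur. The first holds for $\Gamma=\emptyset$.

Anchored conditionals obey (NR$_\top$), since an anchor satisfies $\beta$ or $\neg\beta$. By Theorem 1, the operator $Cn_0$ does not obey this rule. So (NR$_\top$) falls under case 2.

Fully anchored conditionals obey (RM$_\top$), since if $\top\mid\!\sim\neg\beta$ fails then $\beta$ is true at a normal valuation. Consider the theory of $(\{a,b\})$ and $(\{a\},\{c\})$. Its conditional has the anchor $a$, and violates (RM$_\top$) for $\beta=\bar b\vee\bar c$ and $\gamma=\bar a\vee\bar b$. So (RM$_\top$) falls under case 3.

The theory of $(\{z\},\{a\},\{c\})$ and $(\{z\},\{b\},\{e\})$ induces a fully anchored conditional. Put $\varphi=\bar a\vee\bar e$, $\psi=\bar b\vee\bar c$ and $\gamma=\bar a\vee\bar b$. Then $\varphi\vee\psi\mid\!\sim\gamma$ holds, while $\varphi\mid\!\sim\gamma$ and $\psi\mid\!\sim\gamma$ fail. This violates (DR). It also violates (NR), with $\alpha=\varphi\vee\psi$ and $\beta=\varphi$. Both rules fall under case 4. □

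### 5.1 Upper bounds

Fix a rule $\rho$ with $d$ variables and $t$ conclusions, and put $m=2^d$. The idea is that a theory which keeps many valuations must contain a copy of a counterexample to $\rho$.

**Definition 5.2 (Tracks and roots).** Let $\mathfrak M$ be a set of ranked interpretations. A *track* is a sequence of $m$ distinct valuations such that, whenever one of them is possible in a member of $\mathfrak M$, all the earlier ones are below it there. A *root* is a valuation that has nothing below it in any member of $\mathfrak M$ in which it is possible.

By Lemma 2.1, tracks and roots keep these properties in all models of $Th(\mathfrak M)$.

**Definition 5.3 (Independence).** Let $X\supseteq Th(\mathfrak M)$. Pairwise disjoint tracks $C_1,\dots,C_t$ are *independent in $X$, with backgrounds $B_1,\dots,B_t$*, if for each $i$ there is a model $R_i$ of $X$ such that:

- the last element of $C_i$ is possible in $R_i$;
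- $B_i$ is the set of valuations outside $C_i$ that are below this element in $R_i$;
- $B_i$ meets none of $C_1,\dots,C_t$.

**Lemma 5.1.** *Let $C_1,\dots,C_t$ be independent in $X\supseteq Th(\mathfrak M)$, with backgrounds $B_1,\dots,B_t$. The conditional induced by $X$ violates $\rho$ in each of the following cases.*

- *(a) Some preferential conditional violates $\rho$, and every $B_i$ is empty.*
- *(b) Some anchored conditional violates $\rho$, and there is a set $Z\subseteq Poss(X)$ of $m$ roots that meets no $C_i$ and no $B_i$.*
- *(c) Some fully anchored conditional violates $\rho$, and there is a set $Z\subseteq Poss(X)$ of $m$ roots that meets no $C_i$.*

**Proof.** See Appendix A. □

**Proposition 5.1.** *Let $n$ be large enough in terms of $\rho$, and let $Cn$ satisfy **P1** and obey $\rho$.*

- *(a) If some preferential conditional violates $\rho$, then $ret(Cn)\le(m+t)2^{\lceil n/2\rceil}$.*
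- *(b) If some anchored conditional violates $\rho$, then $ret(Cn)\le m(4t+2)n$.*
- *(c) If some fully anchored conditional violates $\rho$, then $ret(Cn)\le2mt^2K$, where $K=(1+o(1))\,n/\log n$ is the least integer with $K!\ge2^n$.*

**Proof.** In each case we construct a set $\mathfrak M$ such that every valuation is possible in one of its members. We then bound $|Poss(X)|$ for $X=Cn(Th(\mathfrak M))\supseteq Th(\mathfrak M)$. All statements about what lies below a valuation in a model of $X$ come from Lemma 2.1.

*(a)* Divide $\mathcal U$ into $2^{\lceil n/2\rceil}$ sequences of length $2^{\lfloor n/2\rfloor}\ge m$. Let $\mathfrak M$ consist of these sequences, read as interpretations with singleton layers. Then $Poss(X)$ meets each sequence in an initial segment.

If $t$ of these segments had length at least $m$, their first $m$ elements would form independent tracks with empty backgrounds. Lemma 5.1(a) excludes this. Hence
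$$|Poss(X)|\le(t-1)2^{\lfloor n/2\rfloor}+(m-1)2^{\lceil n/2\rceil}.$$

For the other two cases, divide $\mathcal U$ into $2^n/m$ *blocks*, each a sequence of $m$ valuations. To *stack* a block is to append its elements, in order, as singleton layers. A *tree* is a set of non-empty sequences closed under taking non-empty prefixes.

Each construction assigns a block $C_s$ to every member $s$ of a tree. Call $s$ *entered* if $C_s$ meets $Poss(X)$, and *completed* if $C_s\subseteq Poss(X)$. A completed sequence is *maximal* if it has no completed proper extension. In both constructions $C_s$ is stacked only after the blocks of all non-empty proper prefixes of $s$. So the parent of an entered sequence, obtained by deleting its last entry, is empty or completed.

*(b)* Choose a tree $\mathcal S$ of binary strings of length at most $n$ that contains $0^n$ and $1^n$ and has $2^n/m-2n$ members. This is possible for large $n$. Name the blocks $C_s$, for $s\in\mathcal S$, and $Z_{\ell,b}$, for $1\le\ell\le n$ and $b\in\{0,1\}$.

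For $s=b_1\dots b_h\in\mathcal S$, form an interpretation with bottom layer $Z_{1,b_1}\cup\dots\cup Z_{h,b_h}$, and stack
$$C_{b_1},\ C_{b_1b_2},\ \dots,\ C_s$$
on it. Let $\mathfrak M$ be the set of these interpretations. Every block is used, each $C_s$ is a track, and each $Z_{\ell,b}$ consists of roots.

Suppose there are at least $2t$ maximal completed strings. None is a prefix of another, so there is a first position $\ell$ at which they do not all agree, and all have length at least $\ell$. At least $t$ of them, say $s_1,\dots,s_t$, have the same bit $b$ at position $\ell$. Another has the bit $1-b$, so $Z=Z_{\ell,1-b}$ is included in $Poss(X)$.

Take a model of $X$ in which the last element of $C_{s_i}$ is possible. The set below this element is the same as in the member of $\mathfrak M$ belonging to $s_i$ or to some extension of $s_i$. It therefore meets neither $Z$ nor any $C_{s_j}$ with $j\ne i$. By Lemma 5.1(b), $\rho$ is violated, a contradiction.

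So at most $(2t-1)n$ strings are completed, and at most $2(1+(2t-1)n)\le4tn$ are entered. Adding the $2n$ blocks of roots gives $|Poss(X)|\le m(4t+2)n$.

*(c)* Choose a tree $\mathcal S$ of repetition-free sequences over $\{1,\dots,K\}$ that contains all sequences of length one and has $2^n/m-K-1$ members. For large $n$ this number lies between $K$ and $K!$, so such a tree exists. Name the blocks $Z$, $A_1,\dots,A_K$, and $C_s$ for $s\in\mathcal S$.

For $s=j_1\dots j_h\in\mathcal S$, form an interpretation with bottom layer $Z$, and stack
$$A_{j_1},\ C_{j_1},\ A_{j_2},\ C_{j_1j_2},\ \dots,\ A_{j_h},\ C_s$$
on it. Let $\mathfrak M$ be the set of these interpretations. Every block is used, $Z$ consists of roots, and all other blocks are tracks. If any track meets $Poss(X)$, then $Z\subseteq Poss(X)$. So by Lemma 5.1(c), no $t$ of these tracks are independent in $X$. This has two consequences.

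First, there are fewer than $t$ maximal completed sequences. Indeed, let $s$ and $s'$ be two of them. Neither is a prefix of the other, so no element of $C_{s'}$ is below the last element of $C_s$ in any model of $X$. Thus $t$ such sequences would give $t$ independent tracks.

Second, every $s\in\mathcal S$, and also the empty sequence, has fewer than $t$ entered children. Suppose that $sj_1,\dots,sj_t$ are distinct and entered. Choose a model $R_i$ of $X$ in which the first element of $C_{sj_i}$ is possible. The blocks $A_j$ that meet the set below this element are exactly those with $j$ occurring in $sj_i$, and they are included in that set. Hence the last element of $A_{j_i}$ is possible in $R_i$. For $i'\ne i$, the index $j_{i'}$ does not occur in $sj_i$, so no element of $A_{j_{i'}}$ is below that last element. Thus $A_{j_1},\dots,A_{j_t}$ are independent, a contradiction.

So at most $(t-1)K$ sequences are completed, and at most $(t-1)(1+(t-1)K)$ are entered. Therefore
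$$|Poss(X)|\le m\bigl(1+K+(t-1)(1+(t-1)K)\bigr)\le2mt^2K.\qquad\square$$

Proposition 5.1 does not assume that rational conditionals obey $\rho$. It therefore gives an impossibility theorem for arbitrary rules.

**Corollary 5.1.** *If some preferential conditional violates a rule $\rho$, then for all sufficiently large $n$ no operator satisfying **P1**, Idempotence and **P8** obeys $\rho$. Every other rule is obeyed by PT-entailment, which has these three properties.*

**Proof.** By Lemma 3.1 such an operator has retention $2^n$. For large $n$ this contradicts Proposition 5.1(a). The second claim holds by Observation 2, as PT-entailment induces preferential conditionals. □

### 5.2 Lower bounds

**Proof of Theorem 4.** The upper bound in case 1 is trivial. The others follow from Proposition 5.1, applied to a violated rule of $\Gamma$.

For the lower bounds, apply Lemma 4.1 to the family of all $Th(\mathfrak M)$ whose conditional obeys $\Gamma$. By the hypothesis on $\Gamma$, this family contains every $Th(\{R\})$. Let $Poss(KB)=\mathcal U$ and $k=|Poss(Cn(KB))|$. If $\mathfrak M\subseteq Mod(KB)$ and the conditional of $Th(\mathfrak M)$ obeys $\Gamma$, then the members of $\mathfrak M$ together have at most $k$ possible valuations.

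Let $D$ be the union of the bottom layers of the models of $KB$. By Lemma 2.2, the one-layer interpretation $(S)$ is a model for each non-empty $S\subseteq D$. In particular, $|D|\le k$.

*Case 1.* Take $\mathfrak M=Mod(KB)$ to obtain $k=2^n$.

*Case 2.* For $a\in D$, let $\mathfrak M_a$ consist of the models whose bottom layer contains $a$. The conditional of $Th(\mathfrak M_a)$ has the anchor $a$, so it obeys $\Gamma$. These sets cover all non-empty models. Hence $2^n\le|D|\,k\le k^2$, and $k\ge2^{n/2}$.

*Case 3.* For non-empty $S\subseteq D$, let $\mathfrak M_S$ consist of the models whose bottom layer is $S$. The conditional of $Th(\mathfrak M_S)$ is fully anchored, so it obeys $\Gamma$. These sets also cover all non-empty models. Hence $2^n\le2^{|D|}k\le4^k$, and $k\ge n/2$.

*Case 4.* By the proof of Theorem 3, some single model has at least $\kappa_n$ possible valuations. Hence $k\ge\kappa_n$. □

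## 6 Making sense of the bounds

If an operator satisfies **P1**–**P3**, its output is closed under $Cn_0$ [2, Lemma 4.1]. Each valuation $v$ that it fails to retain then yields a classical conclusion $\neg\bar v$ which is not a ranked consequence of the input. Our bounds say that, in the worst case and for large $n$, any rule beyond preferential reasoning forces such a conclusion for almost every valuation.

Typical Entailment is irrelevant to whether Strict Entailment fails, but it does affect the size of the failure.

**Example 6.1.** Let $a\ne b$ be valuations, and let $KB$ be the theory of $(\{a,b\})$ and $(\{a\},\mathcal U\setminus\{a,b\})$. Then $Poss(KB)=\mathcal U$. Let $Cn$ satisfy **P1** and **P10** and obey (RM), and put $X=Cn(KB)$.

The set $X$ contains $\bullet\top\to\bar a\vee\bar b$. By **P10** it does not contain $\bullet\top\to\neg\neg\bar a$. So (RM) puts $\bullet(\top\wedge\neg\bar a)\to\bar a\vee\bar b$ in $X$. By Lemma 2.1, any third valuation possible in a model of $X$ would have just $a$ below it, and would falsify this sentence. Hence $ret(Cn)\le2$. □

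In particular, LM-entailment has retention at most 2 for every $n$. The operator of Theorem 3 gives up **P10** and reaches $\kappa_n$, while still satisfying **P1**–**P7** and **P9**. At the other extreme, Corollary 5.1 shows that PT-entailment already obeys every rule that is compatible with Inclusion, Idempotence and Strict Entailment over all finite vocabularies.

## 7 Related work

The closest work is that of Booth et al. [2], a first version of which appeared as [1]. The postulates, LM-entailment and PT-entailment are theirs, and the last builds on the minimal models of Giordano et al. [6]. The knowledge base in our Theorem 1 is a symmetric variant of the one in their impossibility proof. Example 6.1 reuses the way that proof combines **P10** with (RM). Their example of penguins and robins already has valuations that are possible only above different bottom layers, and the orders $Q_k$ iterate this pattern.

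Paterson-Jones et al. [9] study Boolean combinations of conditionals. They show that this language is more expressive than PTL, note that the impossibility result applies to it, and adapt the PTL entailment relations. Our results stay within PTL and weaken the hypotheses instead. We know of no earlier bounds on retention, and of no earlier impossibility theorem for PTL that covers all rules beyond preferential reasoning.

The rules (NR), (DR) and (RM) are discussed by Kraus et al. [7] and by Lehmann and Magidor [8]. Over preferential conditionals, (RM$_\top$) corresponds to the weak rational monotony of Gärdenfors and Makinson [5]. Booth and Varzinczak [4] develop a closure operation under (DR) for conditional knowledge bases. By Theorem 1, no extension of it to PTL that induces preferential conditionals obeying (DR) can satisfy Inclusion, Idempotence and Strict Entailment.

Two devices used above are standard in this literature [7, 8]: comparing situations through a disjunction, and obtaining cumulativity by minimising along a fixed order. Lemma 5.1 rests on the linear countermodels of Lehmann and Magidor recalled in Observation 1.

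## 8 Conclusion

We have determined which combinations of the ten postulates for PTL entailment are satisfiable. Under Inclusion and Idempotence, and over large enough vocabularies, the conflict with Strict Entailment extends to every rule that is not preferentially valid. For rules valid for rational conditionals, optimal retention has exactly four possible growth rates, and for rational monotonicity we have its exact value.

The knowledge bases behind our upper bounds can be taken finite and free of nested typicality operators. This is because the proofs use only the sentences from Lemma 2.1 and finitely many conditional sentences. We have not tried to make them small, and we leave open whether knowledge bases of polynomial size give the same rates. The exact retention for (DR) and (NR) also remains open.

## Appendix A: Proof of Lemma 5.1

*Step 1: a counterexample over the variables of $\rho$.* Take a conditional of the kind assumed, and a substitution $\tau$ under which it violates $\rho$. For formulas over $x_1,\dots,x_d$, write $\alpha\mid\!\sim\beta$ if the given conditional relates $\tau\alpha$ to $\tau\beta$. Then $\mid\!\sim$ is preferential, contains all premises of $\rho$, and contains none of its conclusions.

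Let $W$ be the set of the $m$ valuations of $x_1,\dots,x_d$. Each valuation $v$ of the original vocabulary has an image in $W$, which makes $x_j$ true exactly when $v$ satisfies $\tau x_j$. The set $N$ of normal valuations of $\mid\!\sim$ is the image of the original set of normal valuations. By (RW), the image of an anchor is an anchor. So $\mid\!\sim$ is anchored in case (b) and fully anchored in case (c).

*Step 2: a word for each conclusion.* Apply Observation 1 to the $i$th conclusion $\gamma_i\mid\!\sim\delta_i$, and let $w_i$ be the last entry of the resulting sequence. Keep only the first occurrence of each valuation, and then repeat $w_i$ until the length is $m$. Call the result the $i$th *word*. We have:

1. If $\alpha\mid\!\sim\beta$, then every entry of a word that satisfies $\alpha\wedge\neg\beta$ is preceded by an entry satisfying $\alpha$.
2. The first entry of the $i$th word that satisfies $\gamma_i$ is $w_i$, and it falsifies $\delta_i$.
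3. If $\alpha\mid\!\sim\beta$, then no member of $N$ satisfies $\alpha\wedge\neg\beta$.
4. If an anchor satisfies $\gamma_i$, then $w_i\in N$.

Facts 1 and 2 restate Observation 1. Fact 3 holds because $\alpha\mid\!\sim\beta$ implies $\top\mid\!\sim\alpha\to\beta$ for preferential conditionals (rule S in [7, 8]). For Fact 4, the anchor gives $\gamma_i\mid\!\sim\bar N$, and Facts 1 and 2 apply. Also $N\ne\emptyset$, since by Fact 1 the first entry of a word is normal.

*Step 3: the substitution.* Choose $w_0\in N$, taking an anchor in case (b). Define a labelling $g:\mathcal U\to W$ as follows.

- Label the elements of $C_i$, in order, by the entries of the $i$th word.
- In cases (b) and (c), map $Z$ onto $N$. This is possible because $|Z|=m\ge|N|$.
- Label all remaining valuations by $w_0$.

Let $\sigma$ replace $x_j$ by a sentence true exactly at those $v$ for which $g(v)$ satisfies $x_j$. Then $v$ satisfies $\sigma\varphi$ if and only if $g(v)$ satisfies $\varphi$.

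*Step 4: the premises hold.* Let $\alpha\mid\!\sim\beta$ be a premise. Let $R\in\mathfrak M$, and suppose that $v\in\mathcal U^R$ satisfies $\sigma\alpha\wedge\neg\sigma\beta$. By Fact 3, $g(v)\notin N$, so $v$ lies on some $C_i$. By Fact 1, an earlier element of $C_i$ satisfies $\sigma\alpha$. That element is below $v$, so $v$ does not satisfy $\bullet\sigma\alpha$. Hence $\bullet\sigma\alpha\to\sigma\beta\in Th(\mathfrak M)\subseteq X$.

*Step 5: the conclusions fail.* Fix $i$. It suffices to find a model of $X$ that falsifies $\bullet\sigma\gamma_i\to\sigma\delta_i$.

Suppose first that we are in case (b) or (c) and that some anchor satisfies $\gamma_i$. By Fact 4, some $z\in Z$ has label $w_i$. This valuation is possible in a model of $X$, and as a root it has nothing below it there. By Fact 2 it falsifies the sentence.

In all remaining situations, no element of $B_i$ satisfies $\sigma\gamma_i$. In case (a), $B_i$ is empty. In case (b), its elements are labelled by the anchor $w_0$. In case (c), they are labelled by members of $N$, all of which are anchors.

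Let $v$ be the first element of $C_i$ with label $w_i$. It is possible in the model $R_i$ of Definition 5.3. Every valuation below it lies in $B_i$ or earlier on $C_i$, and so falsifies $\sigma\gamma_i$, by the previous paragraph and Fact 2. Thus $v$ satisfies $\bullet\sigma\gamma_i\wedge\neg\sigma\delta_i$ in $R_i$.

Under $\sigma$, the conditional induced by $X$ therefore contains every premise of $\rho$ and no conclusion. □
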